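# The Cost of Randomly Varying Truncations in a Kiefer–Wolfowitz Algorithm with Randomized Differences

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Kiefer–Wolfowitz algorithm of Chen, Duncan, and Pasik-Duncan uses randomized differences and restarts whenever it crosses the current member of a prescribed sequence of bounds. For every such sequence, lower and upper bounds are given for the worst-case number of iterations that is needed to come within unit distance of the maximum. The gains are harmonic, the restarts are at the origin, and the dimension is fixed and at least two. The noise is independent of the perturbations, has bounded second moments, and may be absent. The functions are 1-strongly concave, with a κ-Lipschitz gradient and a maximum within distance R. No sequence of bounds gives a polynomial or even quasi-polynomial time. For κ = R = D, the attainable time bounds are, up to polynomial changes of argument and value, exactly the nondecreasing functions H with H(H(D)) ≥ e^D for large D. A time that is polynomial in R forces a time exp(cκ^{1/3}), and the exponent 1/3 is sharp. If the bound is instead set to the time of the latest truncation, then the time is polynomial.**

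***Index Terms*—Kiefer–Wolfowitz algorithm, lower bounds, randomized differences, randomly varying truncations, stochastic approximation.**

## I. Introduction

A Kiefer–Wolfowitz (KW) algorithm [8] searches for the maximum $x^0$ of a function $L:\mathbb R^\ell\to\mathbb R$ from noisy values of $L$. With randomized differences [10], [14], two values suffice for an iteration. Let $\Delta_k=[\Delta_k^1,\dots,\Delta_k^\ell]^T$ be a random vector and let $g_k=[1/\Delta_k^1,\dots,1/\Delta_k^\ell]^T$. The gradient $f=\nabla L$ is estimated at $x_k$ by one of

$$y_{k+1}=\frac{L(x_k+c_k\Delta_k)-L(x_k)+\xi_{k+1}}{c_k}\,g_k \tag{1}$$

$$y_{k+1}=\frac{L(x_k+c_k\Delta_k)-L(x_k-c_k\Delta_k)+\xi_{k+1}}{2c_k}\,g_k \tag{1$'$}$$

where $\xi_{k+1}$ is the difference of the two observation errors.

Chen, Duncan, and Pasik-Duncan [5] combined these estimates with the randomly varying truncations of Chen and Zhu [6]. Given a point $x^*$ and bounds $M_0<M_1<\cdots$ that tend to infinity, their algorithm is

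$$\hat x_{k+1}=x_k+a_ky_{k+1},\qquad (x_{k+1},\sigma_{k+1})=\begin{cases}(\hat x_{k+1},\sigma_k),&\|\hat x_{k+1}\|\le M_{\sigma_k}\\ (x^*,\sigma_k+1),&\text{otherwise.}\end{cases} \tag{2}$$

They obtained almost sure convergence, a rate of convergence, and asymptotic normality, with no restriction on the growth of $f$ and no prior knowledge of the size of $x^0$. The bounds are arbitrary in these results and do not appear in the conclusions, because only finitely many truncations occur. Stability and limit theorems for such truncations are developed further in [1], [4], and [11].

It is natural to ask whether a good choice of the bounds turns these asymptotic results into a reasonable guarantee in finite time. Without truncations, an untuned algorithm can have a very long transient. The upper bounds of Bach and Moulines [2] contain a factor that is exponential in a power of the Lipschitz constant of $f$. Yang, Li, Fatkhullin, and He [15] showed that such a factor is unavoidable for gradient descent with gains of order $k^{-1/2}$. In their nonconvex scalar example, the first steps are unstable and throw the estimate into a flat region. Broadie, Cicek, and Zeevi [3] studied the initial oscillations of a KW algorithm on a fixed interval. Song *et al.* [13] studied the stability of two-point methods with a constant gain.

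The idea of an unstable phase followed by a slow return is taken here from [15]. It does not apply directly to (2), where a truncation cancels the excursion. No finite-time lower bound for (2) that holds for all sequences of bounds seems to be known.

In this paper such a lower bound is given for harmonic gains and strongly concave functions, together with an upper bound of the same form. There are two sources of delay.

1. If the bounds are dense, then a distant maximum causes many restarts, and each one repeats part of the same journey with smaller gains.
2. If the bounds are sparse, then a direction of large curvature drives them to a very high level while the gains are still large. The randomized differences transfer this oscillation to a direction of small curvature, where it decays slowly.

Theorem 1 quantifies both delays. Theorem 2 shows that the best compromise is half-exponential, that is, it is described by a function whose composition with itself is the exponential. Such functions go back to Kneser [9], and they arise from a twofold composition in circuit complexity as well [12]. Theorem 3 shows that the delay becomes polynomial if the bound records the time of the latest truncation rather than the number of truncations. Particular sequences of bounds are treated in Section IV.

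## II. The Algorithm and its Search Time

The following conditions are used. Either (1) or (1′) may be chosen throughout.

H1) The dimension satisfies $\ell\ge2$. The variables $\Delta_k^i$ are independent and identically distributed, $\Delta_k^i$ and $1/\Delta_k^i$ are bounded, and $E(1/\Delta_k^i)=0$.

H2) The gains are positive and $a_{k+1}^{-1}-a_k^{-1}\to\alpha\in(0,\infty)$. For some $\gamma\in(0,1/2)$, the sequence $k^\gamma c_k$ lies between two positive constants.

H3) The sequence $(\xi_k)$ is independent of the sequence $(\Delta_k)$, and $\sup_kE\xi_k^2<\infty$.

H4) The initial values are $x_1=x^*=0$ and $\sigma_1=0$. The bounds satisfy $1<M_0<M_1<\cdots$ and $M_j\to\infty$.

The gains in H2) include those of [5, Remark 3 and Th. 4]. Condition H3) allows white noise, bounded deterministic errors, and no noise at all.

For $\kappa,R\ge1$, let $\mathcal L(\kappa,R)$ be the family of continuously differentiable functions $L$ such that $\|x^0\|\le R$ and, for all $x,x'$,

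$$\|f(x)-f(x')\|\le\kappa\|x-x'\|,\qquad (f(x)-f(x'))^T(x-x')\le-\|x-x'\|^2 .$$

These functions satisfy the condition on $L$ in the convergence theorems of [5]. Let $\tau=\inf\{k:\|x_k-x^0\|\le1\}$. For a given noise process, the *search time* is

$$T(\kappa,R)=\inf\{n:\ P(\tau\le n)\ge1/2\ \text{ for all }L\in\mathcal L(\kappa,R)\}.$$

It is nondecreasing in both variables. The bounds enter through the quantities

$$\Phi(R)=\sup_{1\le t\le R}\ \frac1t\sum_{M_j\le t}M_j \tag{3}$$

$$\Psi(\kappa,R)=\sup\Big\{\log t:\ t\ge1,\ \log\frac tR+\sum_{M_j\le t}\log\Big(2+\frac{M_j}R\Big)\le\kappa\Big\} \tag{4}$$

$$G(R)=\max\Big\{\frac{M_j}{M_{j+1}-M_j}:\ M_{j+1}<2R\Big\},\qquad \Phi^*(R)=\min\{G(R),\ \Phi(2R)\log R\} \tag{5}$$

where an empty maximum is zero. The quantity $\Phi$ measures the density of the bounds below $R$. The quantity $\Psi$ is the logarithm of the level to which about $\kappa$ unstable steps can drive them.

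The letters $c$ and $C$ denote positive constants that may change from line to line. They depend on $\ell$, the law of $\Delta_k^i$, the sequences $(a_k)$ and $(c_k)$, and the moment bound in H3). They do not depend on $(M_j)$, $\kappa$, or $R$.

*Theorem 1:* Let H1)–H4) be satisfied. There are constants $c$, $C$, and $D_0$, independent of $(M_j)$, such that for all $\kappa,R\ge D_0$ the search time satisfies $T(\kappa,R)\ge c\kappa$ and

$$c\big[\Phi(R/3)+\Psi(c\kappa,R)\big]\ \le\ \log\big(\kappa R\,T(\kappa,R)\big)\ \le\ C\big[\Phi^*(R)+\Psi(C\kappa,R)+\log(\kappa R)\big]. \tag{6}$$

The lower bounds hold for each noise process that satisfies H3), and they use only separable $C^\infty$ functions.

Five lemmas precede the proof. A *cycle* is the part of a sample path during which $\sigma_k$ is constant, together with the rejected point $\hat x$ that ends it, if there is one. Let $z_k=x_k-x^0$ and $\hat z_k=\hat x_k-x^0$. Note that $\|x_k\|\le M_{\sigma_k}$ for all $k$.

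*Lemma 1:* Let $A_k=g_k\Delta_k^T$ and $\theta=\min\{\gamma,1/2-\gamma\}$. For $L\in\mathcal L(\kappa,R)$,

$$\hat z_{k+1}=z_k+a_kA_kf(x_k)+a_k\beta_k+\eta_kg_k,\qquad \|\beta_k\|\le C\kappa c_k \tag{7}$$

where $EA_k=I$, $Eg_k=0$, and $\eta_k$ depends only on the noise. With probability at least $9/10$,

$$\sum_{k\ge1}k^\theta\eta_k^2\le C. \tag{8}$$

*Proof:* Taylor's formula gives (7), with $\eta_k=a_k\xi_{k+1}/c_k$ for (1) and half of this for (1′). The two expectations follow from H1). Since $ka_k\to1/\alpha$, the series in (8) has expectation at most $C\sum k^{\theta+2\gamma-2}<\infty$. Markov's inequality completes the proof. □

From now on, probabilities are conditional on a noise sequence that satisfies (8). By H3), this does not change the law of $(\Delta_k)$. An event of conditional probability at least $2/3$ for all such sequences has unconditional probability greater than $1/2$. The expectation given $\Delta_1,\dots,\Delta_{k-1}$ is denoted by $E_k$.

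The function for the main lower bound is now described. Let $B>0$, and let $h$ be an odd $C^\infty$ function with $3/4\le h'\le1$, $h'=1$ on $[0,B]$, and $h'=3/4$ on $[2B,\infty)$. Then

$$\tfrac34|u|\le|h(u)|\le\min\{|u|,\ \tfrac34|u|+B/2\}.$$

Define

$$L(x)=-\kappa\int_0^{x^1-R}h(u)\,du-\frac12\sum_{i=2}^\ell(x^i)^2 . \tag{9}$$

This function is in $\mathcal L(\kappa,R)$ for $\kappa\ge2$. The purpose of the two slopes of $h$ is to end the truncations before the instability ends. The last excursion then cannot be cancelled.

Write $z_k=(u_k,v_k)\in\mathbb R\times\mathbb R^{\ell-1}$, $\lambda_k=\kappa a_k$, and $F_k(u)=u-\lambda_kh(u)$. By (7),

$$\hat u_{k+1}=F_k(u_k)-a_k\omega_k^Tv_k+e_k' \tag{10}$$

$$\hat v_{k+1}=(1-a_k)v_k-\lambda_kh(u_k)r_k-a_k\Omega_kv_k+e_k''. \tag{11}$$

Here $\omega_k$, $r_k$, and $\Omega_k$ consist of off-diagonal entries of $A_k$ and zeros. They are bounded, centered, and independent of the past. The first component of $r_k$ is $\Delta_k^1/\Delta_k^2$. The remainders satisfy $|e_k'|+\|e_k''\|\le C(1+\lambda_k)$. Every cycle starts at $(u,v)=(-R,0)$.

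Let $K_0,K_1,K_2,K_3,K_4$, and $K$ be the first times at which $\lambda_k$ is at most $5,\ 2.6,\ 2.5,\ 2.4,\ 2.3$, and $2$, respectively. By H2), for large $\kappa$ these times and their successive differences lie between $c\kappa$ and $C\kappa$. Moreover, $a_k^{-1}-a_j^{-1}\ge\alpha(k-j)/2$ for $k\ge j\ge K_0$. Consequently

$$\lambda_k-2\ge ca_k(K-1-k)\quad(K_0\le k<K),\qquad 2-\lambda_k\ge ca_k(k-K)\quad(k\ge K). \tag{12}$$

In Lemmas 2–5 it is assumed that $\kappa,R\ge D_0$ and that $t$ satisfies

$$t\ge(\kappa R)^p,\qquad \log\frac tR+\sum_{M_j\le t}\log\Big(2+\frac{M_j}R\Big)\le\varepsilon_0\kappa . \tag{13}$$

Set $B=t/\kappa$ and $n=\lfloor t^\varepsilon\rfloor$. The small constants $\varepsilon_0,\varepsilon$ and the large constants $p,D_0$ are chosen in this order. The constants $c,C$ in these lemmas do not depend on them. The symbol $o(1)$ refers to $\kappa\to\infty$ and is uniform in the other variables.

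*Lemma 2:* The following properties hold on every sample path.

1. $|u_k|\ge R$ for $k\le K_0$. This part holds for any $B>0$ and does not require (13).
2. $M_{\sigma_{K_0}}>t$.
3. If a cycle starts at or before $K_3$, then $|u_k|\ge R$ until either the cycle ends or a time $s\in[K_0,K_4]$ with $|u_s|>B$ is reached. One of these occurs by time $K_4$.

*Proof:* Suppose that $|u_k|\ge R$ and $\|v_k\|\le\Lambda|u_k|$. Suppose also that either $k<K_0$, or $k<K_4$ and $|u_k|\le B$. In both cases $\lambda_k>2.3$ and $|F_k(u_k)|\ge0.55\lambda_k|u_k|$. By (10) and (11),

$$|\hat u_{k+1}|\ge\lambda_k|u_k|\Big(0.55-\frac{C\Lambda}\kappa-\frac CR\Big),\qquad \|\hat v_{k+1}\|\le\lambda_k|u_k|\Big(\frac\Lambda{2.3}+C+\frac{C\Lambda}\kappa\Big).$$

Fix a large constant $\Lambda$ and let $D_0$ be large. Then

$$|\hat u_{k+1}|\ge\tfrac12\lambda_k|u_k|\ge1.15|u_k|,\qquad \|\hat v_{k+1}\|\le\Lambda|\hat u_{k+1}|. \tag{14}$$

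Induction along each cycle gives 1).

By (14), the cycle with bound $M_j$ contains at most $C\log(2+M_j/R)$ steps before $K_0$. If 2) failed, then (13) would give $K_0-1\le C\varepsilon_0\kappa$, which is false for small $\varepsilon_0$.

Finally, (14) applies in a cycle until it ends, or a time $s\ge K_0$ with $|u_s|>B$ is reached, or $K_4$ is reached. For small $\varepsilon_0$, (13) gives $1.15^{K_4-K_3}R>B$. This proves 3). □

*Lemma 3:* If $K_0\le s\le K$ and $|u_s|>B$, then $\|z_k\|\ge\kappa^{-C}B$ at all times $k\in[s,K]$ with $\sigma_k=\sigma_s$.

*Proof:* Let $\Lambda_k=\Lambda_0+\delta(K-k)$ and $W_k=\max\{|u_k|,\|v_k\|/\Lambda_k\}$, where $\Lambda_0\ge1$ and $\delta>0$ are constants. Consider a step $k\in[s,K)$ without truncation. Then $2<\lambda_k\le5$.

Suppose first that $W_k=|u_k|$. If $\delta$ is small, then (10) and (12) give

$$|u_{k+1}|\ge|F_k(u_k)|-\big[\tfrac34(\lambda_k-2)+C\Lambda_0a_k\big]|u_k|-C.$$

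If $|u_k|\le B$, then $|F_k(u_k)|=(\lambda_k-1)|u_k|$, so $W_{k+1}\ge(1-C\Lambda_0a_k)W_k-C$. If $|u_k|>B$, then $|F_k(u_k)|\ge[\frac12+\frac34(\lambda_k-2)]|u_k|$, so $W_{k+1}\ge B/3$.

Suppose next that $W_k>|u_k|$. By (11) and $\Lambda_{k+1}\le\Lambda_k$,

$$W_{k+1}\ge(1-Ca_k-C/\Lambda_k)W_k-C.$$

Fix $\Lambda_0$ so that $C/\Lambda_0\le1/4$. In all cases

$$W_{k+1}\ge\min\{B/3,\ (1-\epsilon_k)W_k-C\}$$

where $0\le\epsilon_k\le1/2$ and $\sum_{k=K_0}^{K-1}\epsilon_k\le C\log\kappa$. By induction, $\|z_k\|\ge W_k\ge\kappa^{-C}B/3-CK$. The last term is absorbed when $p$ is large. □

*Lemma 4:* With probability $1-o(1)$, no cycle starts in $(K_3,K]$ and, with $M=M_{\sigma_K}$,

$$|u_K|\le CM/\kappa,\qquad \|v_K\|\le(1-c)M. \tag{15}$$

*Proof:* For $K_1\le k<K$ it holds that $2<\lambda_k\le2.6$, so

$$|F_k(u)|=\lambda_k|h(u)|-|u|\le0.95|u|+1.3B.$$

By Lemma 2, $R\le B<M_{\sigma_k}/\kappa$. Since $\|v_k\|\le M_{\sigma_k}$, both $|\hat u_{k+1}|$ and $|u_{k+1}|$ are at most $0.95|u_k|+CM_{\sigma_k}/\kappa$. Furthermore, $|u_{K_1}|\le2M_{\sigma_{K_1}}$ and $K_2-K_1\ge c\kappa$. Therefore

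$$\max\{|u_k|,\ |\hat u_{k+1}|,\ |u_{k+1}|\}\le CM_{\sigma_k}/\kappa,\qquad K_2\le k<K. \tag{16}$$

Let $s\in[K_2,K]$ be a stopping time, let $M'=M_{\sigma_s}$, and let $\pi_{s,k}=\prod_{j=s}^{k-1}(1-a_j)$. For $k\le K$ this product lies in $[c,1]$. Follow the current cycle until its end or until $K$. By (11) and (16), $\hat v_k/\pi_{s,k}-v_s$ is the sum of a martingale and a remainder of size at most $C\kappa$. The martingale has at most $C\kappa$ increments, each bounded by $CM'/\kappa$.

Since $M'>t\ge\kappa^p$, Doob's inequality shows that, with conditional probability $1-O(\kappa^{-1/2})$, all these points satisfy

$$\|\hat x_k\|\le\|\hat v_k\|+|\hat u_k|+R\le\pi_{s,k}\|v_s\|+\kappa^{-1/4}M'. \tag{17}$$

Apply (17) with $s=K_2$. For $k\ge K_3$ it holds that $\pi_{K_2,k}\le1-c$. Thus this cycle either ends before $K_3$ or lasts until $K$ and satisfies (15). If it ends before $K_3$, apply (17) at the start of the next cycle, where $v_s=0$. That cycle lasts until $K$ and satisfies (15). □

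On the event in Lemma 4, Lemmas 2 and 3 show that $\tau>K$. For large $p$ they also give

$$Z:=\|z_K\|\ge\kappa^{-C}B\ge t^{1/2}\ge n^{1/(2\varepsilon)},\qquad M>t,\qquad n\ge\kappa^2. \tag{18}$$

Since $\varepsilon$ is small, $Z$ and $M$ exceed each of the finitely many fixed powers of $n$ that occur in the next proof.

*Lemma 5:* Given the past up to $K$, on the event in Lemma 4, $\tau>n$ with probability $1-o(1)$.

*Proof:* Run (10) and (11) from $z_K$ without truncations, and take all expectations conditionally on the past up to $K$. It suffices to show that, with probability $1-o(1)$, this path satisfies $\|x_k\|\le M$ and $\|z_k\|>1$ for $K\le k\le n$.

Let $\pi_k=\pi_{K,k}\ge n^{-C}$ and $m_k=\min\{k-K,\kappa\}$. For $k\ge K$, the map $F_k$ fixes zero and has a Lipschitz constant $q_k$ with

$$1-q_k\ge\min\{2-\lambda_k,\ \tfrac34\lambda_k\}\ge ca_km_k \tag{19}$$

by (12).

*Step 1: Comparison with a sum of independent variables.* Let $\bar u_K=u_K$ and $\bar u_{k+1}=F_k(\bar u_k)$, and define

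$$U_k=\frac{E(u_k-\bar u_k)^2}{\pi_k^2},\qquad Y^2=Z^2+\max_{K\le k\le n}\frac{E\|v_k\|^2}{\pi_k^2}<\infty .$$

The term $a_k\omega_k^Tv_k$ in (10) is conditionally centered. The term $e_k'$ is separated by the inequality $(x+y)^2\le(1+a_k)x^2+(1+a_k^{-1})y^2$. Since $a_k^{-3}\pi_{k+1}^{-2}\le n^C\le Z^2$, it follows that

$$U_{k+1}\le\mu_kU_k+Ca_k^2Y^2,\qquad \mu_k:=\frac{(1+a_k)q_k^2}{(1-a_k)^2}\le1-a_k(cm_k-4).$$

It is claimed that, for $j\ge K$,

$$S_j:=\sum_{k\ge j}\lambda_k\prod_{i=j}^{k-1}\mu_i\le\frac{C\kappa}{\sqrt\kappa+m_j}.$$

If $m_j\ge\sqrt\kappa$, then $\lambda_k\le C\kappa(1-\mu_k)/m_j$ for $k\ge j$, and the sum telescopes. Otherwise at most $\sqrt\kappa+1$ steps precede that case, and they have $\lambda_k\le2$ and $\mu_k\le1+C/\kappa$. This proves the claim. Hence

$$\sum_{k\ge K}\lambda_k\frac{\bar u_k^2}{\pi_k^2}\le C\sqrt\kappa\,u_K^2,\qquad \sum_{k=K}^n\lambda_kU_k\le CY^2\sum_{j\ge K}a_j^2S_{j+1}\le CY^2\frac{\log\kappa}\kappa . \tag{20}$$

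Put $w_j=\lambda_jh(\bar u_j)/\pi_{j+1}$. By (11),

$$\frac{v_k}{\pi_k}=v_K-\sum_{j=K}^{k-1}w_jr_j+\mathcal E_k \tag{21}$$

where

$$\mathcal E_k=\sum_{j=K}^{k-1}\frac{-\lambda_j[h(u_j)-h(\bar u_j)]r_j-a_j\Omega_jv_j+e_j''}{\pi_{j+1}} .$$

The first two terms in this sum are martingale differences, and the third contributes at most $n^C\le Z/\kappa$. By (20) and Doob's inequality,

$$\sum w_j^2\le C\sqrt\kappa\,u_K^2,\qquad E\max_{k\le n}\|\mathcal E_k\|^2\le CY^2\frac{\log\kappa}\kappa .$$

Substitution in (21) gives $Y^2\le C(Z^2+\sqrt\kappa\,u_K^2)$ for large $\kappa$. Thus

$$E\max_{k\le n}\Big\|\sum_{j=K}^{k-1}w_jr_j\Big\|^2\le C\sqrt\kappa\,u_K^2,\qquad E\max_{k\le n}\|\mathcal E_k\|^2\le C\frac{\log\kappa}\kappa\big(Z^2+\sqrt\kappa\,u_K^2\big). \tag{22}$$

*Step 2: The bound $M$ is not crossed.* By (15), (21), and (22), with probability $1-o(1)$ the inequality $\|v_k\|\le(1-c/2)M$ holds for all $k\in[K,n]$. On this event, (10), (18), and (19) give

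$$|u_{k+1}|\le(1-ca_km_k)|u_k|+Ca_kM.$$

The first $\lceil\sqrt\kappa\rceil$ steps raise $|u_k|$ to at most $CM/\sqrt\kappa$. Afterwards $m_k\ge\sqrt\kappa$, and the inequality preserves a bound of this form. Since $R\le M/\kappa$, it follows that $\|x_k\|<M$ for $K\le k\le n$.

*Step 3: The final point is far from $x^0$.* If $\|v_K\|\ge\kappa^{0.3}|u_K|$, then both expectations in (22) are $o(\|v_K\|^2)$. Hence $\|v_n\|/\pi_n\ge Z/4$ with probability $1-o(1)$.

Otherwise $Z\le2\kappa^{0.3}|u_K|$. Then (22) gives $\|\mathcal E_n\|\le\kappa^{-0.15}|u_K|$ with probability $1-o(1)$. Let $m=\lfloor0.1\log_3\kappa\rfloor$. For $K\le j<K+m$ it holds that $\lambda_j\ge1.8$. Therefore $|\bar u_{j+1}|\ge|\bar u_j|/3$ and $|w_j|\ge\kappa^{-0.1}|u_K|$.

The variable $\Delta_j^1/\Delta_j^2$ is centered and bounded away from zero, so it takes both signs with positive probability. Each of these $m$ variables $w_j\Delta_j^1/\Delta_j^2$ thus lies in any interval of length $2\kappa^{-0.12}|u_K|$ with probability at most $1-c$. The weights $w_j$ are fixed by the conditioning. By Theorem A in the Appendix,

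$$P\Big(\Big\|v_K-\sum_{j=K}^{n-1}w_jr_j\Big\|\le\kappa^{-0.12}|u_K|\Big)\le\frac C{\sqrt m}=o(1).$$

In both cases, with probability $1-o(1)$,

$$\|z_n\|\ge\pi_nZ/\sqrt\kappa\ge n^{-C}Z. \tag{23}$$

*Step 4: There is no earlier visit.* Let $\Lambda_k'=1+\delta m_k$ and $W_k'=\max\{|u_k|,\|v_k\|/\Lambda_k'\}$, where $\delta$ is a small constant. By (10), (11), and (19), on every path

$$W_{k+1}'\le(1+Ca_k+C\lambda_k/\Lambda_k')W_k'+C.$$

Furthermore, $\sum_{k=K}^n(a_k+\lambda_k/\Lambda_k')\le C\log n$. Thus $\|z_k\|\le1$ for some $k\in[K,n]$ would imply $\|z_n\|\le n^C$. For small $\varepsilon$, this contradicts (18) and (23). □

Theorem 1 can now be proved.

*Proof—Lower bounds:* Part 1) of Lemma 2 gives $T(\kappa,R)>K_0\ge c\kappa$.

Let $\Psi=\Psi(\varepsilon_0\kappa,R)$. If $e^\Psi>2(\kappa R)^p$, then $t=e^\Psi/2$ satisfies (13), and Lemmas 4 and 5 give $T(\kappa,R)>t^\varepsilon$. Otherwise $\Psi\le C\log(\kappa R)$. In either case $\Psi\le C\log(\kappa R\,T(\kappa,R))$.

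For the term $\Phi$, fix $t\in[1,R/3]$ and let $L(x)=-\frac12\|x-x^0\|^2$ with $\|x^0\|=3t$. By (8) and Kolmogorov's inequality, there is a constant $k_1$ such that, with probability at least $2/3$,

$$\Big\|\sum_{k=s}^{s'}\eta_kg_k\Big\|\le\frac12\qquad\text{for all }s'\ge s\ge k_1 .$$

While $\|x_k\|\le t$, the other two increments in (7) have total size at most $Cta_k$. Thus a completed cycle with bound $M_j\le t$ that starts at or after $k_1$ satisfies $Ct\sum a_k\ge M_j-1/2\ge M_j/2$, where the sum is over its steps.

If $\tau$ is finite, then all cycles with $M_j\le t$ are completed by time $\tau$, because $\|x_\tau\|>t$. At most $k_1$ of them start before $k_1$. Therefore

$$\frac1t\sum_{M_j\le t}M_j\le k_1+C\sum_{k<\tau}a_k\le C(1+\log\tau).$$

Since $t$ is arbitrary, $\Phi(R/3)\le C(1+\log T(\kappa,R))$. This completes the lower bound in (6).

*Upper bound:* Let $L\in\mathcal L(\kappa,R)$ and $\rho=\|x^0\|$. It can be assumed that $\rho>1$. Concavity and the Lipschitz condition imply the standard inequality $\|f(x_k)\|^2\le-\kappa z_k^Tf(x_k)$. By (7),

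$$E_k\|\hat z_{k+1}\|^2\le\|z_k\|^2+(2-C\kappa a_k)a_kz_k^Tf(x_k)+C\kappa a_kc_k\|z_k\|+C(\kappa^2a_k^2c_k^2+\eta_k^2).$$

Hence there is a time $K^*\le C\kappa$ such that, for $k\ge K^*$,

$$E_k\|\hat z_{k+1}\|^2\le(1-a_k)\|z_k\|^2+d_k,\qquad d_k=C(\kappa^2a_kc_k^2+\eta_k^2). \tag{24}$$

By (8), $\sum_{k\ge s}d_k\le C\kappa^2s^{-\theta}$.

The size of $x_{K^*}$ is estimated first. By (7) and (8),

$$2+\|\hat x_{k+1}\|/R\le\Gamma_k(1+\|x_k\|/R),\qquad \Gamma_k=C(1+\kappa/k).$$

The product of the $\Gamma_k$ over a completed cycle with bound $M_j$ exceeds $2+M_j/R$. The product over the unfinished cycle up to $K^*$ is at least $\|x_{K^*}\|/R$. If $1\le t<\|x_{K^*}\|$, then every bound $M_j\le t$ has already been crossed, so

$$\log\frac tR+\sum_{M_j\le t}\log\Big(2+\frac{M_j}R\Big)\le\sum_{k<K^*}\log\Gamma_k\le C\kappa .$$

Thus $\|x_{K^*}\|\le e^{\Psi}$, where now $\Psi=\Psi(C\kappa,R)$.

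Let $N$ be the number of bounds below $2R$. By (3) and (5), $N\le\sum_{M_j<2R}M_j\le2R(1+\Phi^*(R))$. A truncation at a bound $M_j\ge2\rho$ does not increase the distance to $x^0$. Each of the other truncations increases its square by at most $R^2$. By (24),

$$E\|z_k\|^2\le(e^\Psi+R)^2+NR^2+C\kappa^2,\qquad k\ge K^*. \tag{25}$$

Let $n_1=\lceil(C\kappa R(N+1))^{2/\theta}\rceil$ with $C$ large. Then $n_1\ge\max\{K^*,2R\}$ and $\sum_{k\ge n_1}d_k\le1$. Moreover, $\|\hat x_{k+1}-x_k\|\le1/(N+1)$ whenever $k\ge n_1$ and $\|x_k\|\le2R$.

Let $V(z)=\log(1+\|z\|^2)$. By Jensen's inequality and (24),

$$E_kV(\hat z_{k+1})\le V(z_k)-a_k/2+d_k\qquad\text{if }k\ge n_1\text{ and }\|z_k\|>1. \tag{26}$$

At a truncation with $k\ge n_1$ and bound $M_j<2\rho$, it holds that $\|\hat z_{k+1}\|\ge|M_j-\rho|-1/(N+1)$. The function $s\mapsto\log(1+s^2)$ is 1-Lipschitz. Hence this truncation increases $V$ by at most $J_j+1/(N+1)$, where

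$$J_j=\log\frac{1+\rho^2}{1+(M_j-\rho)^2}\ge0 .$$

Let $\tau'$ be the first time $k\ge n_1$ with $\|z_k\|\le1$. Summation of (26) up to $\tau'\wedge k$ and monotone convergence give

$$\frac12E\sum_{k=n_1}^{\tau'-1}a_k\le EV(z_{n_1})+2+\sum_{M_j<2\rho}J_j . \tag{27}$$

It remains to estimate the last sum. If $M_j\le\rho/2$, then $J_j\le4M_j/\rho$. In every case $J_j\le\log(1+R^2)$. These two inequalities give $\sum J_j\le C\Phi(2R)\log R$.

Alternatively, let $G=G(R)$. If $G=0$, then there is at most one term. Otherwise consecutive bounds below $2R$ have ratio at least $1+1/G$, so those with $M_j\le\rho/2$ contribute at most $2(1+G)$. The bounds in $(\rho/2,2\rho)$ are at least $\rho/(2G)$ apart. On each side of $\rho$, the nearest one contributes at most $\log(1+R^2)$, and the others contribute at most

$$\sum_{1\le i\le2G}2\log(2G/i)\le4G.$$

Thus $\sum J_j\le C(\Phi^*(R)+\log R)$.

Finally, $\tau\le\tau'$ and $\sum_{k=n_1}^{\tau'-1}a_k\ge c\log(\tau'/n_1)$. By (25), (27), and Jensen's and Markov's inequalities,

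$$\log\tau\le C\big[\Phi^*(R)+\Psi+\log(\kappa R)\big]$$

with probability at least $2/3$. This is the upper bound in (6). □

## III. The Best Choice of the Truncation Bounds

The next theorem identifies the best search time that can be obtained by choosing $(M_j)$. Write $T(D)=T(D,D)$.

*Theorem 2:* Let H1)–H3) be satisfied, and let $x_1=x^*=0$ and $\sigma_1=0$.

1. There is a constant $q$ such that, for every sequence of bounds as in H4), the function $H(D)=T(D^q)^q$ satisfies
$$H(H(D))\ge e^D\qquad\text{for all large }D. \tag{28}$$
2. Conversely, if $H:[1,\infty)\to[1,\infty)$ is nondecreasing and satisfies (28), then there is a sequence of bounds as in H4) for which $T(D)\le H(CD)^C$ for all large $D$.

*Proof:* Let $U=1+\Psi(c\kappa,R)$, with $c$ as in (6), and let $t=e^U$. For $1\le s\le t$, the interval $(s/2,s]$ contains at most $2\Phi(t)$ bounds. Hence at most $CU\Phi(t)$ bounds lie in $(1,t]$. The number $t$ violates the constraint that defines $\Psi(c\kappa,R)$, so

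$$\kappa\le CU^2\big(1+\Phi(e^U)\big). \tag{29}$$

Take $\kappa=R=D$. Since $T(D)\ge cD$, (6) gives $U\le C\log T(D)$. For a suitable constant $C_1$, the number $D'=T(D)^{C_1}$ is therefore at least $\max\{3e^U,D\}$. A second application of (6), now at $D'$, gives $\Phi(e^U)\le C\log T(D')$. By (29) and $T(D)\le T(D')$,

$$D\le C\big[\log T\big(T(D)^{C_1}\big)\big]^3 .$$

Replace $D$ by $D^q$, where $q=\max\{4,C_1\}$. Then $\log H(H(D))\ge cD^{4/3}$, which proves 1).

For 2), let (28) hold for $D\ge D_1\ge1$. Monotonicity implies that $H(D)>D$ for these $D$. Define

$$M_j=(j+2)H(j+D_1).$$

This sequence satisfies H4), and $M_j/(M_{j+1}-M_j)\le j+2$. If $M_j<2D$, then $H(j+D_1)\le D$, so (28) gives $e^j\le H(D)$. Hence $G(D)\le2+\log H(D)$.

Each term of the sum in (4) is at least $\log2$, and $\log(t/D)\ge-\log D$. Thus any $t$ that is admissible for $\Psi(CD,D)$ exceeds at most $C'D$ of the bounds, for a constant $C'$. Therefore $\Psi(CD,D)\le C''\log H(C''D)$ for another constant $C''$ and all large $D$. The upper bound in (6) proves 2). □

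*Remark 1:* The functions that are eventually bounded by $\exp((\log D)^m)$ for some $m$ are closed under composition. None of them satisfies (28). Thus no sequence of bounds gives a quasi-polynomial search time. On the other hand, $H(D)=\exp(\exp\sqrt{\log D})$ satisfies (28). Thus some sequence gives $T(D)\le\exp(D^{o(1)})$.

The obstruction comes from indexing the bound by the number of truncations. Consider the modification of (2) in which the bound is initially 1, and is set to $k+1$ whenever a truncation occurs at step $k$.

*Theorem 3:* Let H1)–H3) be satisfied and let $x_1=x^*=0$. For the modified algorithm, $T(\kappa,R)\le(\kappa R)^C$ for all $\kappa,R\ge D_0$.

*Proof:* Inequality (24) is unchanged, and now $\|x_{K^*}\|\le K^*\le C\kappa$. The bounds that are used are distinct positive integers. Hence (25) holds with $N=2R$ and with $e^\Psi$ replaced by $C\kappa$.

Define $n_1$ as before, so that $2R\le n_1\le(\kappa R)^C$. The first truncation at a step $k\ge n_1$ raises the bound above $2R$. Thus at most one truncation from $n_1$ on increases $V$, and it does so by at most $\log(1+R^2)$. The right-hand side of (27) can therefore be replaced by $C\log(\kappa R)$. Markov's inequality completes the proof. □

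*Remark 2:* The general convergence theorem for randomly varying truncations [5, Th. A] concerns single sample paths and allows any increasing unbounded sequence of bounds. It therefore applies to the modified algorithm as well.

## IV. Some Examples

For the usual sequences of bounds, the two sides of (6) have the same order. The notation $\asymp$ means that the ratio of the two sides lies between two positive constants. In this section the constants may depend on the sequence of bounds.

*Corollary 1:* Let H1)–H4) be satisfied, let $\kappa,R\ge D_0$, and let $Q=\log(\kappa R\,T(\kappa,R))$.

1. For the linear bounds $M_j=2(j+1)$, as in the numerical example of [5],
$$Q\asymp R+\log\kappa .$$
2. For $M_j=\exp((j+1)^s)$ with $0<s\le1$,
$$Q\asymp\kappa^{s/(1+s)}+\log R+(\log R)^{1/s-1}.$$
In particular, $Q\asymp\sqrt\kappa+\log R$ for geometric bounds, and $Q\asymp\kappa^{1/3}+\log R$ for $s=1/2$.
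3. For any sequence of bounds such that $T(D_0,R)$ is bounded by a polynomial in $R$, it holds that $T(\kappa,D_0)\ge\exp(c\kappa^{1/3})$ for all large $\kappa$. By 2), the exponent $1/3$ cannot be increased.

*Proof:* In 1), $\Phi(R/3)$ and $G(R)$ are of order $R$, and $\Psi(C\kappa,R)\le C\log(\kappa R)$.

In 2), $M_{j+1}/M_j-1\asymp(\log M_j)^{1-1/s}$. Hence $1+\Phi(R/3)$ and $1+G(R)$ are both of order $(\log R)^{1/s-1}$. For $t\ge e$, the expression constrained in (4) is at most $C(\log t)^{1+1/s}$. For large $t\ge R^4$, the bounds in $(\sqrt t,t]$ alone contribute at least $c(\log t)^{1+1/s}$ to it. Thus

$$\Psi(c\kappa,R)+\log R\asymp\Psi(C\kappa,R)+\log R\asymp\kappa^{s/(1+s)}+\log R.$$

Both 1) and 2) now follow from (6).

In 3), the hypothesis and (6) give $\Phi(t)\le C\log(2t)$. By (29) with $R=D_0$, it follows that $\kappa\le CU^3$. Another application of (6) completes the proof. □

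*Remark 3:* On the function (9), the delay is caused by the randomization. Take geometric bounds, $R=D_0$, and no noise, and replace (1) by the classical symmetric differences with $2\ell$ observations. Then $v_k$ remains zero. When $\lambda_k$ first falls below 1, it holds that $|u_k|\le e^{C\kappa}$. From then on, each step without truncation multiplies $u_k$ by a number in $[0,1-\frac34\lambda_k]$, and only the finitely many bounds below $R$ can be crossed. The product of these multipliers from step $s$ to step $k$ is at most $(s/k)^{c\kappa}$. Hence $\tau\le C\kappa$ for every $B$. With randomized differences and a suitable $B$, Lemmas 4 and 5 give $\tau\ge\exp(c\sqrt\kappa)$ with probability greater than $1/2$ for large $\kappa$.

## V. Conclusion

The asymptotic results for the KW algorithm with randomized differences and randomly varying truncations do not depend on the truncation bounds, but its search time does. For harmonic gains in a fixed dimension of at least two, the following has been shown on smooth strongly concave functions: 1) no choice of the bounds gives a quasi-polynomial search time, even without noise; 2) the best choice gives a half-exponential time, up to polynomial changes; and 3) indexing the bound by the time of the latest truncation gives a polynomial time.

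The lower bounds apply to any stronger requirement, such as remaining near the maximum. The upper bounds concern only the first entrance into the unit ball around it. For irregular sequences of bounds, the terms $\Phi$ and $\Phi^*$ in (6) may differ by a factor $\log R$, apart from the constant factors in their arguments. Gains that decrease more slowly than $1/k$, and the dependence of the constants on the dimension, have not been treated.

## Appendix

The following form of the Kolmogorov–Rogozin inequality is used in Lemma 5. A proof can be found in [7].

*Theorem A:* Let $X_1,\dots,X_m$ be independent real random variables, and let $d>0$ and $\delta\in(0,1)$. Suppose that $P(X_i\in I)\le1-\delta$ for every $i$ and every closed interval $I$ of length $d$. Then, for every such interval,

$$P(X_1+\cdots+X_m\in I)\le\frac{C_0}{\sqrt{\delta m}}$$

where $C_0$ is an absolute constant.

By conditioning, the same bound holds when a further independent random variable is added to the sum.

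## References

[1] C. Andrieu, E. Moulines, and P. Priouret, "Stability of stochastic approximation under verifiable conditions," *SIAM J. Control Optim.*, vol. 44, pp. 283–312, 2005.

[2] F. Bach and E. Moulines, "Non-asymptotic analysis of stochastic approximation algorithms for machine learning," in *Advances in Neural Information Processing Systems*, vol. 24, 2011.

[3] M. Broadie, D. Cicek, and A. Zeevi, "General bounds and finite-time improvement for the Kiefer–Wolfowitz stochastic approximation algorithm," *Oper. Res.*, vol. 59, pp. 1211–1224, 2011.

[4] H. F. Chen, *Stochastic Approximation and Its Applications.* Dordrecht, The Netherlands: Kluwer, 2002.

[5] H. F. Chen, T. E. Duncan, and B. Pasik-Duncan, "A Kiefer–Wolfowitz algorithm with randomized differences," *IEEE Trans. Automat. Contr.*, vol. 44, pp. 442–453, 1999.

[6] H. F. Chen and Y. M. Zhu, "Stochastic approximation procedures with randomly varying truncations," *Scientia Sinica Ser. A*, vol. 29, pp. 914–926, 1986.

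[7] C. G. Esseen, "On the Kolmogorov–Rogozin inequality for the concentration function," *Z. Wahrscheinlichkeitstheorie verw. Geb.*, vol. 5, pp. 210–216, 1966.

[8] J. Kiefer and J. Wolfowitz, "Stochastic estimation of the maximum of a regression function," *Ann. Math. Stat.*, vol. 23, pp. 462–466, 1952.

[9] H. Kneser, "Reelle analytische Lösungen der Gleichung φ(φ(x)) = eˣ und verwandter Funktionalgleichungen," *J. Reine Angew. Math.*, vol. 187, pp. 56–67, 1950.

[10] J. Koronacki, "Random-seeking methods for the stochastic unconstrained optimization," *Int. J. Contr.*, vol. 21, pp. 517–527, 1975.

[11] J. Lelong, "Asymptotic normality of randomly truncated stochastic algorithms," arXiv:1003.4183, 2010.

[12] P. B. Miltersen, N. V. Vinodchandran, and O. Watanabe, "Super-polynomial versus half-exponential circuit size in the exponential hierarchy," in *Proc. COCOON*, 1999, pp. 210–220.

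[13] M. Song, L. Zhang, B. Li, N. He, M. Muehlebach, and S. Oh, "Zeroth-order optimization at the edge of stability," arXiv:2604.14669, 2026.

[14] J. C. Spall, "Multivariate stochastic approximation using a simultaneous perturbation gradient approximation," *IEEE Trans. Automat. Contr.*, vol. 37, pp. 332–341, 1992.

[15] J. Yang, X. Li, I. Fatkhullin, and N. He, "Two sides of one coin: The limits of untuned SGD and the power of adaptive methods," arXiv:2305.12475, 2023.
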